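# Off-Policy Temporal Difference Learning with Momentum: Convergence and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal difference (TD) learning can diverge, and Gradient TD prevents this by using the transpose of the driving matrix. We determine how far momentum can replace this gradient correction. Asymptotically, it replaces it completely. One fixed schedule of scalar step sizes and momenta makes heavy ball TD(0) converge almost surely whenever the driving matrix is invertible. In finite time, it does not. We characterize the sample complexity of semi-gradient schemes, with arbitrary momentum, averaging, target networks and timescales, by a pseudospectral index $D$ of the driving matrix. The characterization is tight up to a polynomial, and a single heavy ball term attains it up to a quasi-polynomial. It yields problems with $d$ features and condition number at most $3$ on which every such scheme needs $2^{d/16}$ samples, while GTD needs $O(d^4)$. We also prove global convergence of nonlinear stochastic approximation with Nesterov momentum, without assuming that its mean ODE is stable.

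## 1 Introduction

Policy evaluation with linear features leads to a system $A\theta=b$ that is observed through random samples $(A_t,b_t)$. TD learning solves it by the stochastic approximation (SA) recursion
$$\theta_{t+1}=\theta_t+\alpha_t(b_t-A_t\theta_t).$$
The ODE method proves convergence when $-A$ is Hurwitz. Off-policy this condition can fail, and TD can diverge (Baird 1995). Gradient TD methods (Sutton, Szepesvári and Maei 2008; Sutton et al. 2009) also multiply by $A_t^T$, and converge whenever $A$ is invertible.

Momentum is another way to modify an SA recursion. Deb and Bhatnagar (2022) added a heavy ball term to Gradient TD and proved convergence through a three-timescale analysis. They asked how the benefit of momentum in SA can be quantified, and proposed studying Nesterov's method. Ganesh et al. (2023) showed that constant momentum in $[0,1]$ does not improve the order of the sample complexity at high accuracy, when $A$ is diagonalizable with positive eigenvalues.

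An off-policy driving matrix can have any spectrum and can be far from normal. We ask what momentum can achieve for an arbitrary such matrix, when every schedule is allowed.

### 1.1 Our Contribution

- We define an index $D(A)$ that determines, up to a polynomial, the sample complexity of the best semi-gradient scheme on an MDP built from $A$ (Theorem 5). Heavy ball TD has sample complexity quasi-polynomial in $D(A)$ (Theorem 4).
- We separate Gradient TD exponentially from all semi-gradient schemes, even those tuned to the instance (Corollary 8).
- We construct one deterministic heavy ball schedule that converges for every invertible $A$ under Markov noise. Along a set of times of density one, its iterate is asymptotically equivalent to least-squares TD, or LSTD (Theorem 6). Negative momentum is necessary for this (Proposition 1).
- We construct one randomized Nesterov schedule that finds the root of every smooth Lipschitz map with a uniformly invertible Jacobian (Theorem 7).

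## 2 Preliminaries

Consider a finite MDP with discount factor $\gamma$, target policy $\pi$ and behaviour policy $\mu$. Let $\phi_t,\phi_t'\in\mathbb R^d$ be the features of the current and next states, and let $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. Put
$$A_t=\rho_t\phi_t(\phi_t-\gamma\phi_t')^T,\qquad b_t=\rho_tr_{t+1}\phi_t,\qquad H_t(\theta)=b_t-A_t\theta .$$
Let $A$ and $b$ be the stationary means. Our $A$ is the negative of the matrix $\bar A$ of Deb and Bhatnagar. We assume throughout that $A$ is invertible, and write
$$\theta^*=A^{-1}b,\qquad e_t=\theta_t-\theta^*,\qquad \zeta_t=H_t(\theta^*),\qquad \kappa=\|A\|\,\|A^{-1}\|.$$
Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letter $C$ denotes absolute constants, which may change between occurrences.

With a constant step size, the **GTD** iterates are
$$\theta_{t+1}=\theta_t+\alpha A_t^Tu_t,\qquad u_{t+1}=u_t+\alpha(H_t(\theta_t)-u_t).\tag{1}$$

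The $\epsilon$-pseudospectrum of $A$ is $\Lambda_\epsilon(A)=\{\lambda\in\mathbb C:\sigma_{\min}(\lambda I-A)\le\epsilon\}$. Every point within distance $\delta$ of $\Lambda_\epsilon$ belongs to $\Lambda_{\epsilon+\delta}$.

**Definition.** $D(A)$ is the least integer $m\ge2$ for which some real polynomial $p$ of degree at most $m$ satisfies
$$p(0)=1,\qquad |p|\le\tfrac12\ \text{ on }\Lambda_{\|A\|/m}(A).\tag{2}$$

The index is invariant under scaling of $A$. It is finite, because the normalized characteristic polynomial satisfies (2) for large $m$. Also $D(A)>\kappa$, because (2) excludes $0$ from the pseudospectrum.

## 3 TD with Momentum

The heavy ball iterates, with $\theta_{-1}=\theta_0$, are
$$\theta_{t+1}=\theta_t+\alpha_tH_t(\theta_t)+\eta_t(\theta_t-\theta_{t-1}).\tag{3}$$
With *batch size* $N$, each $H_t$ is replaced by an average over $N$ fresh samples.

We use an undamped form of the decomposition of Avrachenkov, Patil and Thoppe (2022) and Deb and Bhatnagar (2022). For any nonzero reals $\varrho_t$, the recursion
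$$v_{t+1}=v_t+\xi_tH_t(\theta_t),\qquad\theta_{t+1}=\theta_t+\varrho_tv_{t+1}\tag{4}$$
is (3) with $\alpha_t=\varrho_t\xi_t$ and $\eta_t=\varrho_t/\varrho_{t-1}$. Setting $\eta_t=0$ instead resets $v$ to zero.

Our lower bound covers a much larger class.

**Definition.** A *semi-gradient scheme* reads the samples once, in order, and stores any number of vectors, initially zero. On reading sample $t$ it may form $b_t$ and
$$\phi_t\phi_t^Tx,\qquad\rho_t\phi_t\phi_t^Tx,\qquad\rho_t\phi_t\phi_t'^Tx$$
for any vectors $x$ computed before that sample. At any time it may form real linear combinations of its vectors. The scalar coefficients may depend on time, the features, the policies and the transition kernel. They may not depend on the samples or the rewards.

The class includes TD(0) with any schedule of momentum, averaging, batching, $\ell_2$ regularization or target network updates, on any number of timescales. It excludes (1), which forms $\phi_t'\phi_t^Tu_t$.

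We must allow negative momentum, for the following reason.

**Proposition 1.** *Let the samples be i.i.d. and let $A^T=-A$. For any deterministic schedule in (3) with $\alpha_t\in\mathbb R$ and $\eta_t\ge0$, the sequence $|\mathbb Ee_t|$ is nondecreasing.*

*Proof.* Put $x_t=\mathbb Ee_t$ and $\Delta_t=x_t-x_{t-1}$. Since $\langle Ax_t,x_t\rangle=0$,
$$\langle\Delta_{t+1},x_t\rangle=\eta_t\langle\Delta_t,x_t\rangle,\qquad\langle\Delta_{t+1},x_{t+1}\rangle=\langle\Delta_{t+1},x_t\rangle+|\Delta_{t+1}|^2 .$$
Both quantities are nonnegative by induction, and their sum is $|x_{t+1}|^2-|x_t|^2$. ∎

## 4 Convergence Analysis

We first let the schedule depend on $A$, and then ask for one schedule that works for all $A$. Theorems 4 and 6 hold for general linear SA.

### 4.1 Tuned Schedules

In the next two lemmas, $B$ is real and invertible, $\|B\|=1$, $m=D(B)$ and $K=\Lambda_{1/(2m)}(B)$. Since $\sigma_{\min}(B)>1/m$,
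$$\frac1{4m}\le|\lambda|\le2\qquad\text{on }\Lambda_{3/(4m)}(B).\tag{5}$$

**Lemma 2.** *Every polynomial $F$ satisfies $\|F(B)\|\le Cm^2\max_K|F|$.*

*Proof.* Take the union of the closed grid squares of side $1/(8m)$ that meet $\Lambda_{1/(4m)}(B)$. It lies in $K$ and contains $\Lambda_{1/(4m)}(B)$ in its interior. Its boundary has length at most $Cm$, and the resolvent has norm at most $4m$ there. Apply Cauchy's formula. ∎

To run a polynomial iteration on noisy data, we must control all its partial products. The next lemma does this by reordering the roots.

**Lemma 3.** *There is a periodic complex sequence $(z_j)$ with $|z_j|\ge1/(8m)$ such that the polynomials $F_j(\lambda)=(1-\lambda/z_j)(1-\lambda/\bar z_j)$ satisfy, for all $i,j\ge0$,*
$$\|F_{i+1}(B)\cdots F_{i+j}(B)\|\le W_1e^{-j/(2m)},\qquad W_1=\exp\big(C(\log m)^{3/2}\big).$$

*Proof.* See Appendix A1. ∎

**Assumption 𝒜1.** The samples are i.i.d., $\|(A_t-A)x\|_2\le\sigma\|A\|\,|x|$ for all $x$, and $\|\zeta_t\|_2\le\tau\|A\|$.

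**Theorem 4.** *Assume 𝒜1. Let $D=D(A)$ and $W=\exp(C(\log D)^{3/2})$. There is a periodic schedule, depending only on $A$, with $\alpha_t>0$ and $-4\le\eta_t\le0$, such that (3) with any batch size $N\ge\sigma^2W^2$ satisfies*
$$\|e_{2j}\|_2\le W\Big(e^{-j/(4D)}|e_0|+\frac{\tau}{\sqrt N}\Big)\qquad\text{for all }j\ge0.$$

*Proof.* Rescale so that $\|A\|=1$, and put $m=D$. For each $z_j$ in turn, take two steps with $\alpha=1/|z_j|$. The first has momentum $0$, and the second has momentum $\eta=2\cos(\arg z_j)-2$. Without noise, these steps multiply the error by
$$(I-\alpha A)^2-\eta\alpha A=F_j(A).$$
Put $E_j=\|e_{2j}\|_2$. Since $\alpha\le8m$ and $N\ge\sigma^2$, the two batches add an error of $L^2$ norm at most $Cm^2(\sigma E_{j-1}+\tau)/\sqrt N$. Lemma 3 gives
$$E_j\le W_1e^{-j/(2m)}E_0+\frac{Cm^2W_1}{\sqrt N}\sum_{i<j}e^{-(j-1-i)/(2m)}(\sigma E_i+\tau).$$
Suppose the claim holds for all $i<j$. Since $\sigma W\le\sqrt N$, the last term is at most $Cm^3W_1(e^{-j/(4m)}E_0+2\tau/\sqrt N)$. The induction closes with $W=3Cm^3W_1$. ∎

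We now show that no semi-gradient scheme avoids the index.

**Theorem 5.** *Let $B$ be a real invertible $d\times d$ matrix with $\|B\|=1$, and let $\Gamma\in[1,\sqrt d]$ be its largest absolute row or column sum. There is an off-policy problem $\mathcal M(B)$ with $4d$ states, two actions and $\gamma=1/2$, in which*
$$|\phi_t|\le16\Gamma,\qquad\rho_t\le(16\Gamma)^2,\qquad\mathbb E[\phi_t\phi_t^T]=cI,\qquad A=cB,\qquad c\in[1/d,2/d].$$
*Its rewards are $r_{t+1}=\phi_t^Tw$. Let $N^*$ be the least number of i.i.d. stationary samples with which some semi-gradient scheme outputs $\hat\theta$ satisfying*
$$\|\hat\theta-\theta^*\|_2\le\tfrac14|\theta^*|\qquad\text{for every }w\in\mathbb R^d.\tag{6}$$
*Then*

*(i) $D(B)\le\max\{N^*,\lceil10\kappa\rceil\}$;*

*(ii) $N^*\le(d\,D(B))^C$.*

*Proof.* **The MDP.** Let $L=16\Gamma$ and $M=4(I-B)/L$. The row and column sums of $(|M_{ij}|)$ are at most $1/2$. Increase its entries until all these sums equal $1/2$, and then add $1/(2d)$ to every entry. This gives a doubly stochastic matrix $P$ with $P_{ij}\ge|M_{ij}|+1/(2d)$.

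Let $\mathbf e_i$ be the coordinate vectors. For each $i\le d$ and $s=\pm1$ there is a *small* state $(i,s)$ with feature $s\mathbf e_i$, and a *large* state $(i,s)$ with feature $sL\mathbf e_i$. The actions are as follows.

- *Reset* leads to a uniformly random small state.
- *Go*, available at small states, leads from $(i,s)$ to the large state $(j,ss')$ with probability $(P_{ij}+s'M_{ij})/2$, for $s'=\pm1$.

At small states the target policy always goes, and the behaviour policy goes with probability $L^{-2}$. The stationary law is uniform on each class of states, and the two classes have masses in the ratio $1:L^{-2}$. With $c=2/((1+L^{-2})d)$, direct computation gives
$$\mathbb E[\phi\phi^T]=\mathbb E[\rho\phi\phi^T]=cI,\qquad\mathbb E[\rho\phi\phi'^T]=\tfrac12cLM=2c(I-B).\tag{7}$$
Hence $A=cB$, $b=cw$ and $\theta^*=B^{-1}w$.

**A complex change of measure.** Let $E$ be a complex matrix. Replace $M$ by $M-4E/L$ in the transition probabilities, keeping $P$ and the law of the state–action pair fixed. The law of one sample becomes a complex measure of total mass one. Its density is $1+\chi$, where $\mathbb E\chi=0$ and
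$$\mathbb E|\chi|^2\le\frac1{L^2d}\sum_{i,j,s'}\frac{8|E_{ij}|^2}{L^2(P_{ij}+s'M_{ij})}\le\frac{32\|E\|_F^2}{L^4}\le\frac{\|E\|_F^2}{2048}.$$
Let $\tilde{\mathbb E}$ denote integration against the $n$-fold product of this measure. By Cauchy–Schwarz,
$$|\tilde{\mathbb E}Y|\le\big(1+\|E\|_F^2/2048\big)^{n/2}\,\|Y\|_2.\tag{8}$$
Under $\tilde{\mathbb E}$, the identities (7) hold with $B+E$ in place of $B$.

**Proof of (i).** Consider a scheme that achieves (6) with $n$ samples. Its output is $Qw$, where $Q$ is a real linear combination of products $X_{t_k}\cdots X_{t_1}$ with $t_1<\dots<t_k$. Each $X_t$ is one of the three random matrices in (7), evaluated at sample $t$, and $X_{t_1}$ is $\rho\phi\phi^T$. The factors involve distinct samples, so
$$\tilde{\mathbb E}Q=q(B+E)$$
for a real polynomial $q$ of degree less than $n$ that does not depend on $E$. Put $p(\lambda)=1-\lambda q(\lambda)$.

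By (6), $\|(I-QB)x\|_2\le|x|/4$ for real $x$, and hence for complex $x$. Let $m=\max\{n,\lceil10\kappa\rceil\}$ and $\lambda\in\Lambda_{1/m}(B)$. Choose a unit vector $u$ with $|(\lambda I-B)u|\le1/m$, and set $E=(\lambda I-B)uu^*$. Then $\|E\|_F\le1/m$ and $(B+E)u=\lambda u$. Therefore
$$p(\lambda)u=\tilde{\mathbb E}\big[(I-Q(B+E))u\big]=\tilde{\mathbb E}\big[(I-QB)u-QB(B^{-1}Eu)\big].$$
The last integrand has $L^2$ norm at most $\frac14+\frac54\cdot\frac{\kappa}{m}\le\frac38$. The prefactor in (8) is less than $4/3$. Thus $|p(\lambda)|\le1/2$, and $D(B)\le m$.

Part (ii) is proved in Appendix A2. ∎

**Remark 1.** On $\mathcal M(B)$, Theorem 4 achieves (6) with $d^C\exp(C(\log D)^{3/2})$ samples. So for every $B$, one heavy ball term has sample complexity quasi-polynomial in $d$, $\kappa$ and the complexity of the best semi-gradient scheme.

### 4.2 Universal Schedules

Let $\mathcal F_s$ denote the history before sample $s$.

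**Assumption 𝒜2.** For some $\sigma<\infty$ we have $\|A_t\|\le\sigma$ and $|\zeta_t|\le\sigma$, and for all $s$ and $N$,
$$\mathbb E\Big[\Big\|\sum_{t=s}^{s+N-1}(A_t-A)\Big\|^2+\Big|\sum_{t=s}^{s+N-1}\zeta_t\Big|^2\ \Big|\ \mathcal F_s\Big]\le\sigma^2N.$$

By the Poisson equation, 𝒜2 holds along a trajectory of any finite irreducible Markov chain, from any initial state.

**Theorem 6.** *There are a deterministic schedule with $0\le\alpha_t\to0$ and $\limsup_t|\eta_t|\le1$, and a set $\mathcal T\subset\mathbb N$ of density one, with the following property. For every dimension, every $\theta_0$ and every problem satisfying 𝒜2 with $A$ invertible, the single-sample iterates (3) satisfy:*

*(i) $t^a(\theta_t-\theta^*)\to0$ almost surely and in $L^2$, for every $a<1/2$;*

*(ii) $\sqrt t\,\big\|\theta_t-\theta^*-t^{-1}A^{-1}\sum_{s<t}\zeta_s\big\|_2\to0$ as $t\to\infty$ in $\mathcal T$.*

*Proof.* See Appendix A3. ∎

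**Remark 2.** The error of LSTD is $(\sum_{s<t}A_s)^{-1}\sum_{s<t}\zeta_s$. By (ii), the heavy ball iterate differs from LSTD by $o_P(t^{-1/2})$ along $\mathcal T$, so the two have the same limit law there. No transpose, matrix gain or iterate averaging is used.

For nonlinear SA we use Nesterov's recursion
$$y_t=\theta_t+\eta_t(\theta_t-\theta_{t-1}),\qquad\theta_{t+1}=y_t+\alpha_t\big(h(y_t)+M_{t+1}\big).\tag{9}$$

**Assumption 𝒜3.** The map $h:\mathbb R^d\to\mathbb R^d$ has a Lipschitz, everywhere invertible Jacobian $h'$, and both $\|h'\|$ and $\|(h')^{-1}\|$ are bounded. The noise satisfies $\mathbb E[M_{t+1}|\mathcal F_t]=0$ and $\mathbb E[|M_{t+1}|^2|\mathcal F_t]\le\sigma^2(1+|y_t|^2)$, where $\mathcal F_t$ includes the random choices made so far by the schedule.

By Hadamard's global inverse theorem, such an $h$ is a diffeomorphism with Lipschitz inverse. Let $\theta^*$ be its root.

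**Theorem 7.** *There is a random schedule, drawn independently of the problem and the data, with $0\le\alpha_t\to0$ and $\limsup_t|\eta_t|\le1$, such that (9) satisfies $\theta_t\to\theta^*$ almost surely for every $\theta_0$ and every problem satisfying 𝒜3.*

*Proof.* See Appendix A4. ∎

**Remark 3.** The root may be a saddle or a source of the ODE $\dot\theta=h(\theta)$.

## 5 Examples

**Corollary 8.** *For $d=16k$ with $k\ge5$, there is an off-policy problem with isotropic feature covariance, $\kappa\le3$, and features and importance weights bounded by absolute constants, on which:*

*(i) every semi-gradient scheme needs more than $2^{d/16}$ samples to achieve (6);*

*(ii) GTD achieves (6) with $Cd^4$ samples.*

*Proof.* Let $R$ be the cyclic shift on $\mathbb R^{16}$, and let $J(x_1,\dots,x_k)=(x_2,\dots,x_k,0)$. Put
$$B_0=R\otimes I-\tfrac12\,I\otimes J .$$
Its singular values lie in $[1/2,3/2]$, and its spectral radius is $1$. We use $\mathcal M(B_0/\|B_0\|)$, for which $\Gamma\le3/2$.

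(i) Let $|\lambda|=1$. Choose a 16th root of unity $\omega$ with $|\omega-\lambda|\le\pi/16$, and a unit vector $y$ with $Ry=\omega y$. Put $z=2(\omega-\lambda)$ and $x=(1,z,\dots,z^{k-1})$. Then $|z|<1/2$, $|x|\ge1$, and
$$(B_0-\lambda I)(y\otimes x)=\tfrac12z^k\,y\otimes\mathbf e_k .$$
So $\Lambda_{2^{-k}}(B_0)$ contains the unit circle. By the maximum principle, (2) fails for every $m\le2^k$. Since $2^k>30\ge\lceil10\kappa\rceil$, Theorem 5 gives $N^*>2^k$.

(ii) Here $\|A\|\le1$ and $s:=\sigma_{\min}(A)\ge1/(3d)$. Let
$$V=|e|^2+|u|^2+\langle u,Ae\rangle ,$$
which lies between $\frac12$ and $\frac32$ times $|e|^2+|u|^2$. Its derivative along the mean field of (1) is
$$-2|u|^2-|Ae|^2-\langle u,Ae\rangle+|A^Tu|^2\le-\tfrac12\big(|u|^2+|Ae|^2\big)\le-\tfrac13s^2V.$$
Since $\|A_t\|\le C$ and $|\zeta_t|\le C|\theta^*|$,
$$\mathbb EV_{t+1}\le(1-\alpha s^2/3)\,\mathbb EV_t+C\alpha^2\big(\mathbb EV_t+|\theta^*|^2\big).$$
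Start from $\theta_0=u_0=0$, and take $\alpha$ to be a small constant multiple of $s^2$. After $Cs^{-4}$ steps, $\mathbb EV_t\le|\theta^*|^2/32$, which gives (6). ∎

**Example 1 (stable but hard).** Let $B_1=(I-\frac34J)^4$ on $\mathbb R^d$. All its eigenvalues equal $1$, so the ODE of TD is stable. Both $\kappa$ and $\Gamma$ are bounded by absolute constants.

Let $y$ run over the segment from $(1-i)/2$ to $(1+i)/2$. Then $y^4$ traces a closed curve around $0$, and $z=\frac43(1-y)$ satisfies $|z|^2\le8/9$. Testing on $(1,z,\dots,z^{d-1})$ gives $\sigma_{\min}(y^4I-B_1)\le C(8/9)^{d/2}$. Hence $D(B_1)$ is exponential in $d$, and the separation persists under the Hurwitz condition.

**Example 2 (easy with negative momentum).** Let $B$ be invertible and skew-symmetric, with $\|B\|=1$, and let $m=\lceil6\kappa^2\rceil$. On $\Lambda_{1/m}(B)$ we have $|1+\lambda^2|\le1-\kappa^{-2}/2$. The polynomial $(1+\lambda^2)^{\lceil2\kappa^2\rceil}$ therefore gives $D(B)\le m$. Theorem 4 applies with this index, while by Proposition 1 no schedule with nonnegative momentum makes any progress.

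## 6 Related Work and Conclusion

Matrix momentum attains the optimal asymptotic covariance in SA (Devraj, Bušić and Meyn 2018), and Zap Zero follows the Newton flow without inverting matrices (Meyn 2023). Both use samples of the Jacobian. Averaging attains the optimal covariance under a Hurwitz condition (Polyak and Juditsky 1992). Theorems 6 and 7 need neither Jacobian samples nor ODE stability.

Closest in spirit is the work of Shugart and Altschuler (2025). They make gradient descent-ascent converge on convex-concave problems through signed step sizes that differ between its two blocks. Negative momentum for games was studied by Gidel et al. (2019).

Pseudospectral upper bounds for polynomial iterations, such as Lemma 2, are classical (Nachtigal, Reddy and Trefethen 1992). So is the obstruction caused by a spectrum that surrounds the origin (Nevanlinna 1993). In exact arithmetic the pseudospectral bounds can be far from sharp (Greenbaum and Strakoš 1994). Theorem 5 shows that sampling noise supplies a converse.

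Dereziński, Epperly and Meyer (2026) prove that transpose-free solvers, including adaptive ones, need $\Omega(d)$ exact matrix–vector products. In their model $d$ products always suffice. Exponential lower bounds for off-policy evaluation such as that of Wang, Foster and Kakade (2021) are statistical and apply to every estimator. Perdomo et al. (2023) separate fitted Q-iteration from LSTD. Corollary 8 separates an entire class of updates from GTD, on problems that are statistically easy.

Several proof ideas have earlier sources. Reichel (1991) orders roots to stabilize Richardson iteration. Dwivedi and Mackey (2021) apply vector balancing in a kernel space. Approximation off a moving slit is a textbook use of Runge's theorem. Generating polynomials from noncommuting controls is the method of ensemble control (Li and Khaneja 2009).

In summary, scalar momentum can replace the gradient correction asymptotically, and $D(A)$ measures the cost of doing so. The universal schedules are existence results with very long transients, and we do not propose them for practice. The lower bound concerns mean-square error and one-pass schemes with data-independent scalar coefficients. It remains open whether it extends to experience replay, and whether the exponent $3/2$ in Theorem 4 can be reduced to $1$.

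# Appendix

## A1 Proof of Lemma 3

We use the following theorem of Banaszczyk (2012). Let $u_1,\dots,u_n$ be Euclidean vectors of norm at most $1/5$, and let $\mathcal K$ be a closed symmetric convex set of standard Gaussian measure greater than $1-1/(2n)$. Then there are signs for which every partial sum $\sum_{i\le j}\pm u_i$ lies in $\mathcal K$.

**Removing extreme roots.** Take $p$ from (2), and write it as a product of factors $1-\lambda/z$. Delete the factors with $|z|<1/(8m)$ or $|z|>40m$. By (5), on $\Lambda_{3/(4m)}(B)$ the former have modulus at least $1$, and the latter have modulus at least $1-1/(20m)$. The remaining product is therefore at most $0.53$ in modulus on that set. Its roots $z_1,\dots,z_n$, with $1\le n\le m$, are closed under conjugation.

**Smoothing.** Let $\delta=1/(4m^2)$ and
$$f(\lambda,z)=\tfrac12\log(|\lambda-z|^2+\delta^2)-\log|z|\ \ge\ \log|1-\lambda/z| .$$
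For $\lambda\in K$, Jensen's formula on the circle of radius $1/(4m)$ about $\lambda$ gives
$$\sum_j\Big(\log\max\{|\lambda-z_j|,\tfrac1{4m}\}-\log|z_j|\Big)\le\log0.53 .$$
Each $f(\lambda,z_j)$ exceeds the corresponding summand by at most $1/(2m^2)$. Hence $\sum_jf(\lambda,z_j)\le-1/4$. The functions $g_j(\lambda)=f(\lambda,z_j)+f(\lambda,\bar z_j)$ thus have average $\bar g\le-1/(2m)$ on $K$.

**A Euclidean representation.** Let $\ell=\log m$ and $R=50m^2$. The kernel
$$k(\lambda,z)=\frac12\log\frac{|\lambda-z|^2+R^2}{|\lambda-z|^2+\delta^2}=\frac12\int_0^\infty\big(e^{-s\delta^2}-e^{-sR^2}\big)e^{-s|\lambda-z|^2}\frac{ds}s$$
is a positive mixture of Gaussian kernels, so it is positive semidefinite. Its diagonal is $\log(R/\delta)\le C\ell$. For $\lambda\in K$ and each root $z$,
$$\big|f(\lambda,z)-\log(R/|z|)+k(\lambda,z)\big|\le m^{-2}.$$

Fix a $(\delta/m)$-net of $K$ with at most $Cm^6$ points. On the net and the roots, write $k(\lambda,z)=\langle\Phi(\lambda),\Phi(z)\rangle$, and put
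$$x_z=\big(\Phi(z),\ \ell^{-1/2}\log(R/|z|)\big),\qquad y_\lambda=\big(-\Phi(\lambda),\ \ell^{1/2}\big).$$
These vectors have norm at most $C\sqrt\ell$. Let $u_j$ be $x_{z_j}+x_{\bar z_j}$ minus its average over $j$. Then $\sum_ju_j=0$, and on the net $\langle u_j,y_\lambda\rangle$ differs from $g_j(\lambda)-\bar g(\lambda)$ by at most $4m^{-2}$.

**Ordering.** Define the seminorm $|x|_*=\max_\lambda|\langle x,y_\lambda\rangle|$, with the maximum over the net. By a union bound, $\{|x|_*\le C\ell\}$ has Gaussian measure greater than $1-1/(2n)$. So every ordering of the $u_j$ admits signs whose signed partial sums have seminorm at most $S=C\ell^{3/2}$.

We remove the signs by the argument of Chobanyan (1994). Choose an ordering that minimizes the largest seminorm $T$ of its partial sums $U_j$, and let $V_j$ be its signed partial sums. List the positively signed vectors in order, followed by the others in reverse order. Each new partial sum has the form $(U_j+V_j)/2$ or $-(U_j-V_j)/2$. Minimality gives $T\le(T+S)/2$, so $T\le S$.

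Each $g_j$ is $(1/\delta)$-Lipschitz. In the minimizing order, therefore, all partial sums of $g_j-\bar g$ are at most $C\ell^{3/2}$ in absolute value on the whole of $K$. This persists when the sequence is extended periodically. Hence
$$\log|F_{i+1}\cdots F_{i+j}|\le-\frac j{2m}+C\ell^{3/2}\qquad\text{on }K,$$
and Lemma 2 completes the proof. ∎

## A2 Proof of Theorem 5(ii)

Let $m=D(B)$, and let $\tilde p$ be the $\lceil C\log m\rceil$-th power of the polynomial in (2). By Lemma 2, $\|\tilde p(B)\|\le1/8$. The polynomial $q=(1-\tilde p)/\lambda$ has degree $n\le Cm^2$ and satisfies $|q(B)w-\theta^*|\le|\theta^*|/8$. By (5), $|q|\le6m$ on $\Omega=\Lambda_{3/(4m)}(B)$.

Let $P_0=1,P_1,\dots$ be the orthonormal polynomials for normalized area on $\Omega$. They are real because $\Omega$ is symmetric under conjugation. Write $zP_j=\sum_{i\le j+1}h_{ij}P_i$.

The scheme uses fresh batches of size $N$. Let $x_0$ be a batch mean of $b_t/c$, and let $\hat B_j$ be batch means of $A_t/c$. Define $x_{j+1}$ by
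$$\hat B_jx_j=\sum_{i\le j+1}h_{ij}x_i,\qquad j<n .$$
Let $X$ be the linear map with $X(P_j)=x_j$. The output is $X(q)$.

Put $\nu_j=(\hat B_j-B)x_j$. For $\deg f<n$ we have $X(zf)=BX(f)+\sum_j\langle f,P_j\rangle\nu_j$. Induction on monomials gives, for $\deg f\le n$,
$$X(f)=f(B)x_0+\sum_{j<n}c_j^f(B)\nu_j,\qquad c_j^f(\lambda)=\Big\langle\frac{f(\lambda)-f(\cdot)}{\lambda-\cdot},P_j\Big\rangle.\tag{10}$$

Suppose $f$ has unit norm in $L^2(\Omega)$, and let $\lambda\in K$. The disc of radius $1/(4m)$ about $\lambda$ lies in $\Omega$. The mean value inequality gives $|f|\le Cm$ on the concentric disc of half that radius. The divided difference in (10) is at most $Cm^2$ on the smaller disc, by the maximum principle, and at most $Cm(m+|f|)$ outside it. So $|c^f_j(\lambda)|\le Cm^2$, and Lemma 2 bounds $\|f(B)\|$ and $\|c_j^f(B)\|$ by $Cm^4$.

In $\mathcal M(B)$, with $\sigma=Cd^{5/2}$,
$$\|\nu_j\|_2\le\sigma\|x_j\|_2/\sqrt N,\qquad\|x_0-w\|_2\le\sigma|w|/\sqrt N.$$
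Take $N=(dm)^C$. Applying (10) to each $P_i$ gives $\max_i\|x_i\|_2\le Cm^4|w|$. Applying it to $q$ then gives $\|X(q)-q(B)w\|_2\le|w|/8\le|\theta^*|/8$. ∎

## A3 Proof of Theorem 6

Runge's theorem states that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. For $1/\lambda$ on a set symmetric under conjugation, the polynomials can be taken real.

For a power series $f=\sum f_i\lambda^i$, write $[f]_R=\sum|f_i|R^i$. This norm is submultiplicative, and it bounds $\|f(A)\|$ when $\|A\|\le R$.

**Lemma 9.** *There are real polynomials $q_k$ such that $\|q_k(A)-A^{-1}\|=O(k^de^{-k})$ for every invertible $d\times d$ matrix $A$.*

*Proof.* The set $\{2/k\le|\lambda|\le k,\ \operatorname{Re}\lambda\notin(1/k,2/k)\}$ has connected complement. Choose $q_k$ within $e^{-k}$ of $1/\lambda$ on it. For any fixed $\lambda_0\ne0$ and all large $k$, the set contains the disc of radius $1/k$ about $\lambda_0$. Cauchy's estimate bounds the $j$-th derivative of the error at $\lambda_0$ by $j!\,k^je^{-k}$. Now use the Jordan form of $A$. ∎

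A *program* starts with $v=0$ and performs finitely many operations of two kinds.

- A *kick* of size $a$ is $v\leftarrow v+a\bar H(\theta)$, where $\bar H$ is the mean over a fresh batch.
- A *drift* of size $c$ is $\theta\leftarrow\theta+cv$.

Let $e$ be the initial error and $e^{(j)}$ the error at kick $j$. Write the batch mean at that kick as $-Ae^{(j)}+\nu_j$. Apart from an input $a_j(\nu_j-Ae)$ to $v$ at kick $j$, the operations act on $(\theta-\theta_{\rm start},v)$ through
$$\mathsf K(a)=\begin{pmatrix}1&0\\-a\lambda&1\end{pmatrix},\qquad\mathsf D(c)=\begin{pmatrix}1&c\\0&1\end{pmatrix},$$
evaluated at $\lambda=A$. The final error is therefore
$$e+\sum_jr_j(A)(\nu_j-Ae),\tag{11}$$
where $r_j$ is $a_j$ times the $(1,2)$ entry of the product of the operations after kick $j$.

**Lemma 10.** *For each real polynomial $q$ and each $R$ there is an integer $m\ge1$ such that, for every $\delta>0$, some program with kicks $0,\dots,m$ satisfies*
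$$[r_0-q]_R+\sum_{j\ge1}[r_j]_R\le\delta.$$

*Proof.* Let $l\ge\max\{1,\deg q\}$ and $U_s=(\mathsf K(-s)\mathsf D(1))^l$. The $(2,2)$ entry of $U_s$ is $u(s\lambda)$, where $u$ has degree $l$ and positive coefficients. The inverse $U_s^{-1}$ is also a product of kicks and drifts. Since $\det U_s=1$,
$$U_s^{-1}\mathsf D(c)U_s=I+cG_s,\qquad(G_s)_{12}=u(s\lambda)^2 .$$
For $s>0$, the polynomials $u(is\lambda)^2$ with $i=1,\dots,2l+1$ span the polynomials of degree at most $2l$, by a Vandermonde argument. Write $q=\sum_i\omega_iu(is\lambda)^2$.

The program makes a kick of size $1/\epsilon$ and then applies $U_{is}^{-1}\mathsf D(\epsilon\omega_i)U_{is}$ for each $i$. It has $m=2l(2l+1)$ further kicks. If $(2l+1)s\le1$ and all $\epsilon|\omega_i|\le1$, then $[r_j]_R\le C(l,R)\,s$ for $j\ge1$. For fixed $s$, we have $r_0\to q$ as $\epsilon\to0$. Choose first $s$ and then $\epsilon$ small. ∎

**The schedule.** For each level $k\ge2$, fix the program of Lemma 10 with
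$$q=\frac{q_k}{k+1},\qquad R=k,\qquad\delta=k^{-4}m_k^{-1/2},$$
where $m_k$ is the integer in that lemma. Omit drifts of size zero.

Time is divided into consecutive epochs. An epoch of level $k$ that starts at time $n$ resets $v$ and runs this program with batch sizes
$$N_0=\lceil n/k\rceil,\qquad N_j=\lceil n/(k^4m_k)\rceil\quad(j\ge1).$$
We realize it through (4), with $\varrho=n^{-3}$ and $\beta=1+1/k$.

- Kick $j$ consists of $N_j$ steps with $\xi_t=a_j/N_j$ and $\varrho_t=\varrho\operatorname{sign}(a_j)$.
- A drift of size $c$ has $\xi_t=0$, while $\varrho_t$ runs through $\varrho,-\varrho,\beta\varrho,-\beta\varrho,\dots,\beta^i\varrho,-\beta^i\varrho,c$. Here $i$ is the largest integer with $\beta^i\varrho\le|c|$.

Below, $C_k$ denotes a constant depending only on $k$, large enough for the finitely many estimates in which it appears. Each of these holds for all problems with $\sigma\le k$. We also take $C_k\ge m_k$, and $C_k\ge1/|c|$ for every drift.

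The epoch starting at $n$ uses the largest $k\le\log n$ with $C_k\le\log n$. Until such a $k$ exists, set $\alpha_t=\eta_t=0$. Then $k\to\infty$, $0\le\alpha_t\le C_kn^{-3}$ and $|\eta_t|\le1+1/k$. The drifts take at most $C_k\log n$ steps, so the epoch ends at time
$$n'=n+N_0+O(n/k^4).\tag{12}$$
Let $\mathcal T$ consist of the times spent in kick $0$ of each epoch. By (12), it has density one.

**One epoch.** Fix a problem, and take $n$ so large that $\sigma\le k$. Constants in $O(\cdot)$ may now depend on the problem.

By Gronwall's inequality, $|e_t|+|v_t|\le C_k(1+|e_n|)$ throughout the epoch. During a kick, $\theta$ therefore moves by at most $C_kn^{-2}(1+|e_n|)$. Drifts are realized exactly. Hence, after each operation, the actual state is within $C_kn^{-2}(1+|e_n|)$ of the ideal program run from $\theta_n$ on the same batches.

Let $\bar A_j$ and $\bar\zeta_j$ be the means over batch $j$. The ideal state $(e,v)$ is always bounded by $C_k(|e_n|+\sum_j|\bar\zeta_j|)$. Put $Y=\|e_n\|_2+n^{-1/2}$. By 𝒜2,
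$$\Big\|\max_{n\le t\le n'}|e_t|\Big\|_2\le C_kY,\qquad\|(\bar A_j-A)e^{(j)}\|_2\le C_kn^{-1/2}Y.\tag{13}$$

In (11) we have $\nu_j=\bar\zeta_j-(\bar A_j-A)e^{(j)}$. Lemmas 9 and 10 give $r_0(A)=A^{-1}/(k+1)+O(k^{-4})$. Also $\|\bar\zeta_0\|_2\le\sigma\sqrt{k/n}$, and $\|\bar\zeta_j\|_2\le\sigma k^2\sqrt{m_k/n}$ for $j\ge1$. The choice of $\delta$ and (13) now yield, in $L^2$,
$$e_{n'}=\frac{ke_n+A^{-1}\bar\zeta_0}{k+1}+O(k^{-2}Y).\tag{14}$$

**Convergence.** Put $S_n=\sum_{t<n}\zeta_t$ and $\Delta_n=ne_n-A^{-1}S_n$. The samples after kick $0$ contribute $O(\sqrt n/k^2)$ in $L^2$ to $S_{n'}-S_n$. Multiplying (14) by $n'$ and using (12), we obtain
$$\|\Delta_{n'}-\Delta_n\|_2=O(k^{-2}nY)=O(k^{-2})\big(\|\Delta_n\|_2+\sqrt n\big).$$
Since $n'\ge n(1+1/k)$, the quantity $x_n=\|\Delta_n\|_2/\sqrt n$ eventually satisfies
$$x_{n'}\le\Big(1-\frac1{4k}\Big)x_n+O(k^{-2}).$$
The sum of $1/k$ over epochs diverges, because $n\to\infty$ and $n'/n=1+O(1/k)$. So $x_n\to0$ along the epoch starts.

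During kick $0$, the iterate changes by $o(n^{-1/2})$ in $L^2$, and $S_t/t$ changes by $O((kn)^{-1/2})$. This proves (ii).

Finally, (13) now gives $\|\max_{n\le t\le n'}|e_t|\|_2=O(n^{-1/2}\log n)$. There are $O(\log n)$ epochs between $n$ and $2n$. For $a<1/2$, the quantities $n^{2a}\,\mathbb E\max_{n\le t\le n'}|e_t|^2$ are therefore summable over epochs, which proves (i). ∎

## A4 Proof of Theorem 7

The Jacobian now varies with $\theta$, so its eigenvalues could repeatedly fall into a deterministic slit. We draw the slit at random in each epoch.

**Random approximate inverses.** For $k\ge3$ and $1\le l\le k^3$, let $I_l=(\pi(l-1)/k^3,\pi l/k^3)$. Let $\mathcal K_{k,l}$ consist of the real matrices $A$ of dimension at most $k$ with $\|A\|,\|A^{-1}\|\le k$ and no eigenvalue satisfying $|\arg\lambda|\in I_l$. In each dimension this set is compact.

From the annulus $1/(2k)\le|\lambda|\le2k$, remove the points with $|\arg\lambda|$ in the open middle third of $I_l$. The remaining set has connected complement, and its interior contains the spectrum of every $A\in\mathcal K_{k,l}$. By compactness, the resolvents are uniformly bounded on its boundary. Runge's theorem and Cauchy's formula give a real polynomial $q$ with $\|q(A)-A^{-1}\|\le1/(2k)$ on $\mathcal K_{k,l}$.

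For continuous $f:[0,1]\to\mathbb R$, put
$$G_\tau(\lambda)=\int_0^\tau e^{(\tau-t)\lambda}f(t)\,dt .$$
In the norm $[\cdot]_k$, the closure of the space of functions $G_1$ contains $e^{\tau\lambda}$ for every $\tau\in[0,1]$. Differentiating at $\tau=0$ shows that it contains every real polynomial. So we can fix $f=f_{k,l}$ with $\|G_1(A)-A^{-1}\|\le1/k$ on $\mathcal K_{k,l}$.

**The schedule.** Epoch $k$ starts from a point $\vartheta_k$ and draws $l$ uniformly. For parameters $\epsilon$ and $N$ chosen below, set
$$s_i=(-1)^i,\qquad\alpha_{(i)}=\frac{1+s_i\epsilon f(i/N)}N\in[0,2/N],\qquad0\le i<N .$$
Starting from $u_0=0$, the epoch computes
$$u_{i+1}=u_i+s_i\alpha_{(i)}\big(h(\vartheta_k+s_iu_i)+M_{(i)}\big),\tag{15}$$
where $M_{(i)}$ is the noise in that evaluation.

Each update takes two steps of (9). The first has step size $\alpha_{(i)}$ and momentum $1$, or momentum $0$ if $i=0$. It evaluates at $\vartheta_k+s_iu_i$ and arrives at $\vartheta_k+s_iu_{i+1}$. The second has step size $0$ and momentum $-1$. It returns to $\vartheta_k$ with displacement $s_{i+1}u_{i+1}$.

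The epoch ends with a drift as in Appendix A3, with $\varrho=1$, to
$$\vartheta_{k+1}=\vartheta_k-a_ku_N/\epsilon,\qquad a_k=\frac1{k\log k}.$$
We take $\epsilon\le a_k$ and $N\ge k$, so the step sizes tend to zero and $|\eta_t|\le1+1/k$.

**Linearization.** Define $P_0=0$ and $P_{i+1}=(1+\alpha_{(i)}\lambda)P_i+s_i\alpha_{(i)}$. Then
$$P_i=\sum_{j<i}s_j\alpha_{(j)}+\lambda\sum_{j<i}\alpha_{(j)}P_j,\qquad G_\tau=\int_0^\tau f(t)\,dt+\lambda\int_0^\tau G_t\,dt.$$
For fixed $\epsilon$, the sequence $\epsilon G_{i/N}$ satisfies the first equation up to an error that vanishes as $N\to\infty$, because the alternating terms cancel. Gronwall's inequality gives
$$\max_i\,[P_i-\epsilon G_{i/N}]_k\to0.\tag{16}$$

Suppose that $k$ bounds $d$, $|\theta_0|$, $|h(0)|$ and the constants in 𝒜3. Put $X_k=1+|\vartheta_k|$, $A=h'(\vartheta_k)$ and $\bar u_i=P_i(A)h(\vartheta_k)$. Let $C_k$ denote constants depending on $k$ but not on $\epsilon$ or $N$. By (16), $|\bar u_i|\le C_k\epsilon X_k$ for large $N$.

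The sequence $\bar u_i$ solves the noiseless form of (15), up to Taylor remainders of size $\alpha_{(i)}k|\bar u_i|^2$. Conditionally on the start of the epoch, Gronwall's inequality gives $\|u_i\|_2\le C_kX_k$. By Doob's inequality, the largest partial sum of the noise in (15) then has conditional $L^2$ norm at most $C_kN^{-1/2}X_k$. A second use of Gronwall's inequality gives the conditional bound
$$\Big\|\max_i|u_i-\bar u_i|\Big\|_2\le C_k\big(\epsilon^2X_k^2+N^{-1/2}X_k\big).\tag{17}$$

The earlier epochs have finitely many possible schedules. Hence there is a number $Z_k\ge1$, determined by them and by $k$, with $\|X_k\|_2\le Z_k$ for all the problems under consideration. Choose $\epsilon$ small and then $N$ large so that, for every $l$,
$$C_k\big(\epsilon kZ_k+N^{-1/2}/\epsilon\big)\le k^{-2},\qquad\max_i\,[P_i/\epsilon-G_{i/N}]_k\le1/k .$$

**Convergence.** Fix a problem. For all large $k$, each of the following events has probability at most $k^{-2}$:

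- $X_k>kZ_k$, by Chebyshev's inequality;
- $X_k\le kZ_k$ and $\max_i|u_i-\bar u_i|>\epsilon X_k/k$, by (17);
- $h'(\vartheta_k)\notin\mathcal K_{k,l}$, since its eigenvalues exclude at most $k$ values of $l$.

By the Borel–Cantelli lemma, almost surely for all large $k$,
$$\vartheta_{k+1}=\vartheta_k-a_k\Big(h'(\vartheta_k)^{-1}h(\vartheta_k)+O(X_k/k)\Big).$$
Thus $X_{k+1}\le(1+O(a_k))X_k$, so $X_k$ grows at most like a power of $\log k$. Taylor's formula gives
$$h(\vartheta_{k+1})=(1-a_k)h(\vartheta_k)+O\big(a_kX_k/k+a_k^2X_k^2\big)=(1-a_k)h(\vartheta_k)+o(a_k).$$
Since $\sum_ka_k=\infty$, we get $h(\vartheta_k)\to0$, and hence $\vartheta_k\to\theta^*$. Within epoch $k$, all iterates stay within $O(X_k/k)$ of $\vartheta_k$. The whole sequence therefore converges to $\theta^*$. ∎
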